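# On the Limits of Sensitivity Analysis for Parametric Copositive Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kostyukova proved that unique, strictly complementary solutions of a pair of dual copositive problems extend to a differentiable path under smooth perturbations, provided that the zeros of the optimal matrix satisfy a support assumption and an independence assumption. We find the exact problem sizes from which each assumption is needed. Let $p$ be the matrix order and $n$ the number of variables, and let the solutions be unique and strictly complementary in both directions. If $p\le4$ or $n\le3$, a differentiable path exists without either assumption. If $n=4$, the support assumption suffices. Examples with $(n,p)=(4,5)$ and $(5,5)$, each violating only one assumption, show that these ranges are sharp. For larger sizes, removing either assumption has two further effects. The perturbed dual optimal set may have no semidefinite representation, and computing the derivative of a solution path is NP-hard even when the unperturbed solutions and their zeros are given.

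**Keywords:** Copositive programming, parametric problems, strict complementarity, spectrahedral shadows.

**Mathematics Subject Classification:** 90C22, 90C25, 90C31.

## 1. Introduction

In copositive programming (CoP), a linear function of $n$ variables is minimized under the condition that a $p\times p$ matrix, affine in these variables, defines a quadratic form that is nonnegative on the nonnegative orthant. Such problems include NP-hard ones [5]. It is therefore useful to know when a solution, once found, determines the solutions of nearby problems.

In semidefinite programming, unique and strictly complementary solutions depend smoothly on the data [1, 2, 11]. For general conic problems, the genericity and stability of uniqueness and strict complementarity are discussed in [10]. Over a compact convex semialgebraic set, the solution is smooth near almost every linear objective [4], but this does not decide the matter for a given problem.

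A sufficient condition for a given CoP problem was obtained by Kostyukova [12], building on [13]. She adds two assumptions on the zeros of the optimal matrix, one on their supports and one on linear independence. The problem then behaves locally like a block semidefinite problem, and its solutions satisfy a nonsingular system of bilinear and linear equations. Examples in [13] show that the assumptions matter for this description. However, solutions can be smooth even when a particular system fails to describe them.

We ask how far the conclusion of [12] extends, by any method. We consider *regular* problems, whose primal and dual solutions are unique and strictly complementary to each other. Theorem 5.1 gives the following answer.

| Added to regularity | A differentiable path always exists if | Counterexample |
|---|---|---|
| nothing | $p\le4$ or $n\le3$ | $n=4,\ p=5$ |
| independence assumption | $p\le4$ or $n\le3$ | $n=4,\ p=5$ |
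| support assumption | $p\le4$ or $n\le4$ | $n=5,\ p=5$ |
| both assumptions [12] | $n$ and $p$ are arbitrary | none |

We also prove two lower bounds for larger sizes, each valid when just one of the assumptions is removed (Corollary 5.4). An arbitrarily small affine perturbation can produce a dual optimal set that no semidefinite problem describes. Moreover, computing the derivative of a solution path, which is linear algebra under both assumptions, becomes NP-hard. The proofs embed standard quadratic problems into perturbations of regular problems, and then use the theorem of Bodirsky, Kummer and Thom [3] and the Motzkin–Straus formula [16]. To our knowledge, the thresholds and the embeddings are new.

Section 2 states the problem, and Section 3 collects facts about zeros. Section 4 recalls the assumptions and shows when they hold automatically. The main results are in Section 5, the smallest counterexamples are in Section 6, and Section 7 concludes.

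## 2. Notation and problem statement

We write $\mathbb S(p)$ for the symmetric $p\times p$ matrices, $X\bullet U=\operatorname{trace}(XU)$, $E$ for the identity matrix, $e_k$ for its columns, and $\mathbf 1$ for the all-ones vector. A matrix $X\in\mathbb S(p)$ will often be specified by its quadratic form $X[t]:=t^\top Xt$. Put $T_p:=\{t\in\mathbb R^p_+:\mathbf 1^\top t=1\}$ and
$$COP(p):=\{X\in\mathbb S(p):X[t]\ge0\ \forall t\in T_p\},\qquad CP(p):=\operatorname{cone}\{tt^\top:t\in T_p\}.$$

Let $A_1,\dots,A_n\in\mathbb S(p)$ be linearly independent, and put $\mathcal A(U):=(A_m\bullet U)_{m=1}^n$. We study the problems
$$\mathbf P(\varepsilon):\quad \min\ c(\varepsilon)^\top x\quad\text{s.t.}\quad \mathcal X(\varepsilon,x):=A_0(\varepsilon)+\sum_{m=1}^nx_mA_m\in COP(p),$$
$$\mathbf D(\varepsilon):\quad \max\ -A_0(\varepsilon)\bullet U\quad\text{s.t.}\quad \mathcal A(U)=c(\varepsilon),\quad U\in CP(p).$$
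The unperturbed problems $(\mathbf P)$ and $(\mathbf D)$ have data $A_0=A_0(0)$ and $c=c(0)\ne0$. A *perturbation* is a pair of $C^\infty$ functions $A_0(\varepsilon)$, $c(\varepsilon)$ with these initial values.

Feasible $x$ and $U$ are *complementary* if $\mathcal X(\varepsilon,x)\bullet U=0$. In that case both are optimal, and every pair of optimal solutions is complementary. An *optimal path* assigns a complementary feasible pair $(x(\varepsilon),U(\varepsilon))$ to each $\varepsilon$ near $0$.

**Definition 2.1.** Problem $(\mathbf P)$ is *smoothly solvable* if every perturbation admits a continuously differentiable optimal path.

Our aim is to find the sizes for which uniqueness and strict complementarity guarantee this property, and to describe what can happen otherwise.

## 3. Preliminaries

Let $X^*\in COP(p)$. A *zero* of $X^*$ is a nonzero $t\ge0$ with $X^*[t]=0$. Zeros are counted up to scaling, and $T_0$ denotes the set of zeros in $T_p$. For a zero $t$, put
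$$M(t):=\{k:(X^*t)_k=0\},\qquad \Phi(t):=\{t'\in\mathbb R_+^p:\operatorname{supp}t'\subseteq M(t)\}.$$
First-order optimality gives $X^*t\ge0$ and $\operatorname{supp}t\subseteq M(t)$.

Call two zeros $\tau,\tau'$ of minimal support adjacent if $\tau^\top X^*\tau'=0$. By [15], $T_0$ is the union of the convex hulls $T_0(s)$, $s\in S$, of the maximal cliques of this finite graph. We call these polytopes *blocks*. Let $P_*(s)$ be the union of the supports of the points of $T_0(s)$. Then $P_*(s)\subseteq M(t)$ for $t\in T_0(s)$. Finally, put
$$\mathcal F:=CP(p)\cap X^{*\perp}=\operatorname{cone}\{tt^\top:t\in T_0\}.$$

Part (b) of the next lemma is a special case of a theorem of Dickinson and Hildebrand [9].

**Lemma 3.1.** *(a) Let $X$ be sufficiently close to $X^*$. If $X[\cdot]\ge0$ on all the sets $\Phi(\tau)$, $\tau\in T_0$, then $X$ is copositive and each of its zeros lies in one of these sets.*

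*(b) If $H\in\mathbb S(p)$ and $(H\tau)_k\ge0$ for all $\tau\in T_0$ and $k\in M(\tau)$, then $X^*+\delta H\in COP(p)$ for small $\delta>0$.*

**Proof.** Let $X_\nu\to X^*$, and let $t_\nu$ minimize $X_\nu[\cdot]$ on $T_p$, with value $m_\nu\le0$. Along a subsequence, the $t_\nu$ have a common support $P$ and converge to some $\tau$. Then $\tau\in T_0$ and $m_\nu\to0$. Optimality gives $(X_\nu t_\nu)_k=m_\nu$ for $k\in P$, so $\operatorname{supp}\tau\subseteq P\subseteq M(\tau)$. This rules out a sequence of counterexamples to (a).

If $X_\nu=X^*+\delta_\nu H$ with $\delta_\nu>0$, the same inclusions give $m_\nu=\tau^\top X_\nu t_\nu=\delta_\nu t_\nu^\top H\tau\ge0$. This proves (b). □

For $U^*\in\mathcal F$ there are two strict complementarity conditions [18]:
$$U^*\in\operatorname{ri}\mathcal F,\tag{1}$$
$$X^*\in\operatorname{ri}\big(COP(p)\cap U^{*\perp}\big).\tag{2}$$
Their semidefinite counterparts are equivalent to each other. We use the following test for (2); compare the descriptions of faces in [9, 14].

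**Lemma 3.2.** *Let (1) hold. Then (2) holds if and only if every copositive $Y$ whose form vanishes on $T_0$ satisfies $(Yt)_k=0$ for all $t\in T_0$ and $k\in M(t)$.*

**Proof.** By (1), these matrices $Y$ are exactly the elements of $COP(p)\cap U^{*\perp}$. Thus (2) says that for each of them, $X^*-\delta Y$ is copositive for some $\delta>0$. If so, $0\le\delta Yt\le X^*t$ for $t\in T_0$, which gives the condition. The converse is Lemma 3.1(b) with $H=-Y$. □

Let $I:=\bigcup_{s\in S}P_*(s)$. Applying the lemma to $Y[t]=t_k\mathbf 1^\top t$ for $k\notin I$ shows that (1) and (2) imply
$$M(t)\subseteq I\qquad\forall t\in T_0.\tag{3}$$

## 4. Unperturbed problems: assumptions and their consequences

### 4.1. The assumptions

We call $(\mathbf P)$ *regular* if $(\mathbf P)$ and $(\mathbf D)$ have unique optimal solutions $x^*$ and $U^*$, and conditions (1) and (2) hold for $X^*=\mathcal X(0,x^*)$. The two further assumptions of [12] keep their numbers here and are stated in equivalent forms.

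**Assumption 4.1 (supports).** *$M(t)=P_*(s)$ for all $t\in T_0(s)$ and $s\in S$.*

**Assumption 4.2 (independence).** *The sum of the spaces $\operatorname{span}\{tt^\top:t\in T_0(s)\}$, $s\in S$, is direct.*

As noted in [13], Assumption 4.1 and (1) imply (2). Indeed, let $Y$ be as in Lemma 3.2, and let $t,\bar t\in T_0(s)$ with $\operatorname{supp}\bar t=P_*(s)$. Then $\bar t^\top Yt=0$ and $Yt\ge0$, so $Yt$ vanishes on $P_*(s)=M(t)$. Hence the problems treated in [12] are precisely the regular problems satisfying both assumptions.

We rely on two known results.

**Theorem 4.3.** *(a)* [12, Theorem 5.1] *A regular problem satisfying Assumptions 4.1 and 4.2 is smoothly solvable.*

*(b)* [1, 2, 18] *Consider a block semidefinite problem with linearly independent constraint matrices. Suppose that its primal and dual solutions are unique and complementary, and that the primal slack and the dual solution have a positive definite sum in each block. Then every smooth perturbation of the cost vector and the constant term admits a continuously differentiable optimal path.*

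### 4.2. Problems with few variables

**Lemma 4.4.** *Let $x^*$ and $U^*$ be feasible and satisfy (1). Then $U^*$ is the only dual solution if and only if $\mathcal A$ is injective on $\operatorname{span}\mathcal F$, and in that case $\dim\mathcal F\le n$. If $\mathcal A$ maps $\operatorname{span}\mathcal F$ onto $\mathbb R^n$, then $x^*$ is the only primal solution.*

**Proof.** The dual optimal set is $\{U\in\mathcal F:\mathcal A(U)=c\}$, so (1) gives the first claim. If $x$ is optimal, then $\mathcal X(0,x)$ is orthogonal to $U^*$, and hence to $\mathcal F$. Therefore $x-x^*$ is orthogonal to $\mathcal A(\operatorname{span}\mathcal F)$. □

**Proposition 4.5.** *A regular problem satisfies Assumption 4.2 if $n\le4$, and Assumption 4.1 if $n\le3$.*

**Proof.** Let $n\le4$. By Lemma 4.4, $\dim\mathcal F\le n$.

*Case 1: $T_0$ is infinite.* Some block spans a space $V$ of dimension $r\ge2$, on which $X^*[\cdot]$ vanishes. Since $r(r+1)/2\le\dim\mathcal F$, we have $r=2$.

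Suppose that $\tau\ne\tau'$ lie in $T_0\setminus V$. Some product of two linear forms vanishes on $V$ and at $\tau'$ but not at $\tau$, and the same holds with $\tau,\tau'$ interchanged. This would give $\dim\mathcal F\ge5$.

So the blocks are the segment $V\cap T_p$ and at most one point outside $V$, and Assumption 4.2 holds. If $n\le3$, the segment is the only block, and (3) gives Assumption 4.1.

*Case 2: $T_0=\{\tau_1,\dots,\tau_q\}$.* The blocks are points, and $\tau_i^\top X^*\tau_j>0$ for $i\ne j$. No three zeros lie in a two-dimensional subspace, since the form would vanish on it. Thus, among at most five zeros, any one is separated from the others by a product of two linear forms, each vanishing at up to two of the others. The corresponding matrices $\tau_j\tau_j^\top$ are therefore independent. Hence $q\le n$, and Assumption 4.2 holds.

Now let $n\le3$, so that the $\tau_j$ are linearly independent. Put $P_j=\operatorname{supp}\tau_j$. We claim that some $H\in\mathbb S(p)$ satisfies, for every $j$,
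$$(H\tau_j)_k=0\ \ (k\in P_j),\qquad (H\tau_j)_k>0\ \ (k\notin P_j).$$
Otherwise, Motzkin's transposition theorem gives vectors $y_j$, not all zero, with $y_j$ nonnegative outside $P_j$ and
$$\sum_j(\tau_jy_j^\top+y_j\tau_j^\top)=0.\tag{4}$$
The numbers $y_j^\top X^*\tau_j$ are nonnegative and sum to zero, so they all vanish.

Say $y_1\ne0$. Choose $g$ with $g^\top\tau_1=1$ and $g^\top\tau_j=0$ for $j>1$. Multiplying (4) by $g$ on both sides gives $g^\top y_1=0$. Multiplying on one side then gives $y_1=\sum_{j>1}\omega_j\tau_j$ for some numbers $\omega_j$. Since $y_1^\top X^*\tau_1=0$, we must have $q=3$ and $\omega_2\omega_3<0$. For small $\delta>0$, the vector $\tau_1+\delta y_1$ is nonnegative, yet
$$X^*[\tau_1+\delta y_1]=2\delta^2\omega_2\omega_3\,\tau_2^\top X^*\tau_3<0.$$
This contradiction proves the claim.

By Lemma 3.1(b), $Y=X^*+\delta H$ is copositive for small $\delta>0$. Its form vanishes on $T_0$, and $(Y\tau_j)_k>0$ for $k\notin P_j$. Lemma 3.2 yields $M(\tau_j)=P_j$. □

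For small $p$, the assumptions are not automatic. For instance, let $p=3$ and $A_0[t]=t_1t_2$, let the $A_m$ form a basis of $\operatorname{span}\mathcal F$ for $X^*=A_0$, and take $c\in\mathcal A(\operatorname{ri}\mathcal F)$. This problem is regular, but its two blocks share the point $e_3$, and both assumptions fail. The case $p\le4$ therefore needs a different argument.

## 5. Perturbed problems

### 5.1. The exact range of smooth dependence

**Theorem 5.1.** *Fix positive integers $n_0,p_0$, and consider the regular problems with $n\le n_0$ and $p\le p_0$.*

1. *All of them are smoothly solvable if and only if $p_0\le4$ or $n_0\le3$.*
2. *All those satisfying Assumption 4.2 are smoothly solvable if and only if $p_0\le4$ or $n_0\le3$.*
3. *All those satisfying Assumption 4.1 are smoothly solvable if and only if $p_0\le4$ or $n_0\le4$.*

**Proof.** Necessity follows from Examples 6.1 and 6.2 below. The conditions on $n_0$ are sufficient by Proposition 4.5 and Theorem 4.3(a). It remains to treat a regular problem with $p\le4$.

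*Step 1: reduction to a positive diagonal.* By (3) and Lemma 3.1(a), a matrix near $X^*$ is copositive if and only if its principal submatrix on $I$ is. Restrict all data to $I$.

The feasible set near $x^*$ is unchanged, so by convexity $x^*$ remains the only solution. In particular, the restricted $A_m$ are independent. The zeros are unchanged too, and padding matrices with zero rows and columns shows that dual uniqueness, (1) and (2) are inherited. A continuous optimal path of the restricted problem, padded in the same way, is optimal for the original one.

We may thus assume $I=\{1,\dots,p\}$. By (1), $U^*$ then has a positive diagonal.

*Step 2: a semidefinite formulation.* By Diananda's theorem [8], a copositive matrix of order at most four is a sum $Z+N$, where $Z\succeq0$ and $N$ is symmetric and nonnegative with zero diagonal. Dually, $CP(p)$ consists of the nonnegative positive semidefinite matrices. Hence $\mathbf P(\varepsilon)$ is equivalent to the block semidefinite problem
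$$\min_{x,N}\ c(\varepsilon)^\top x\quad\text{s.t.}\quad\mathcal X(\varepsilon,x)-N\succeq0,\quad N_{kl}\ge0\ (k<l),\tag{5}$$
whose dual is $\mathbf D(\varepsilon)$.

The cone $COP(p)\cap U^{*\perp}$ is the sum of the cones of those $Z$ and those $N$ that are orthogonal to $U^*$. Relative interiors commute with sums, so (2) provides a decomposition
$$X^*=Z+N,\qquad Z+U^*\succ0,\qquad N_{kl}+U^*_{kl}>0\ \ (k\ne l).\tag{6}$$
If $X^*$ has no other decomposition, Theorem 4.3(b) applies to (5), and we are done.

*Step 3: several decompositions.* This is the kind of degeneracy studied in [7]. The difference of two decompositions gives a symmetric $R\ne0$ with zero diagonal, $RU^*=0$, and $R_{kl}U^*_{kl}=0$ for all $k,l$.

The matrix $R$ is indefinite, so $\operatorname{rank}R\ge2$. Also $\operatorname{rank}U^*\ge2$, because $U^*$ has a positive diagonal and a zero entry. Thus $p=4$ and both ranks equal two.

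Write $R=gh^\top+hg^\top$ with $g,h\in\ker U^*$. Since $R$ has zero diagonal, $g$ and $h$ have disjoint supports. Since $U^*$ has a positive diagonal, neither support is a singleton. So we may take them to be $\{1,2\}$ and $\{3,4\}$. Then $U^*_{kl}=0$ for $k\le2<l$, and
$$U^*=\tau_1\tau_1^\top+\tau_2\tau_2^\top,\qquad \tau_1,\tau_2\ge0,\quad\operatorname{supp}\tau_1=\{1,2\},\quad\operatorname{supp}\tau_2=\{3,4\}.$$

In (6), $\ker Z=\operatorname{span}\{\tau_1,\tau_2\}$, and $N$ is positive exactly between $\{1,2\}$ and $\{3,4\}$. Hence $\tau_1$ and $\tau_2$ are the only zeros of $X^*$, and $X^*\tau_j=N\tau_j$ is positive outside $\operatorname{supp}\tau_j$. Both assumptions hold, and Theorem 4.3(a) applies. □

Condition (2) cannot be left out of regularity. Minimizing $x$ subject to the copositivity of $xt_1^2-2\varepsilon t_1t_2+t_2^2$ meets all the other requirements, and its dual solution has $U_{12}=\max\{\varepsilon,0\}$.

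### 5.2. Lower bounds when one assumption is removed

In this subsection $c$ is constant and $A_0(\varepsilon)=A_0+\varepsilon B$. For $C\in\mathbb S(d)$ with entries in $[-1,1]$, put
$$\mu:=\min_{z\in T_d}C[z],\qquad\Omega(C):=\operatorname{conv}\{zz^\top:z\in T_d,\ C[z]=\mu\}.$$
These are the optimal value and the optimal set of the completely positive formulation of a standard quadratic problem [5].

**Theorem 5.2.** *For every such $C$ there is a regular problem with $n=4$ and $p=3d+4$ that has four zeros and satisfies Assumption 4.2, and a matrix $B$, with the following property. For all small $\varepsilon>0$, the optimal set of $\mathbf D(\varepsilon)$ is affinely isomorphic to $\Omega(C)$, and the optimal value is $\varepsilon^2\sum_{i,j=1}^2\gamma_{ij}$. Here*
$$\gamma_{22}=\frac1{1+\eta\mu},\qquad\gamma_{ij}=\mathbf 1^\top G_{ij}^{-1}\mathbf 1\quad\text{for }(i,j)\ne(2,2),$$
*with $\eta=1/(50d^2)$ and $G_{ij}=\mathbf 1\mathbf 1^\top+\eta C+(4-i-j)E$.*

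**Proof.** Write $t=(a_1,a_2,b_1,b_2,y,u,v)$ with $y,u,v\in\mathbb R^d$, and put
$$\sigma=a_1+a_2+b_1+b_2,\qquad r=y-(a_1+b_1)\mathbf 1,$$
$$\begin{aligned}Q[t]={}&(a_1+a_2-b_1-b_2)^2+2a_1(a_2+\mathbf 1^\top u)+2b_1(b_2+\mathbf 1^\top v)\\&+\|u-a_2\mathbf 1-r\|^2+\|v-b_2\mathbf 1-r\|^2+(\mathbf 1^\top r)^2.\end{aligned}$$
The variables are $x_{ij}$, $i,j\in\{1,2\}$, and the data are
$$A_0[t]=Q[t]+\eta C[r],\qquad B[t]=-2\sigma\mathbf 1^\top r,\qquad A_{ij}[t]=4a_ib_j,\qquad c_{ij}=1.$$

*Copositivity and zeros.* Let $t\ge0$ and $q=\sqrt{Q[t]}$. For each $k$, the number $\rho=-r_k$ satisfies $\rho\le a_1+b_1$ and $\rho\le q+\min\{a_2,b_2\}$. If $\rho>q$, then
$$\rho(\rho-q)\le a_1a_2+b_1b_2\le q^2/2.$$
So $\rho\le2q$ in all cases. Together with $|\mathbf 1^\top r|\le q$, this gives $\|r\|_1\le5dq$, and hence $|\eta C[r]|\le Q[t]/2$.

Thus $A_0$ is copositive, and its zeros have $q=0$ and $r=0$. Scaled so that $\sigma=1$, they are the four vectors $\tau_{ij}$ given by
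$$a_i=b_j=\tfrac12,\quad a_{3-i}=b_{3-j}=0,\quad y=(a_1+b_1)\mathbf 1,\quad u=a_2\mathbf 1,\quad v=b_2\mathbf 1.$$

Only the two product terms of $Q$ contribute to the gradient at a zero. Therefore $\Phi(\tau_{ij})$ is given by $a_2=0$, $u=0$ if $i=1$, by $a_1=0$ if $i=2$, and by the analogous conditions on $b_1,b_2,v$ according to $j$. In particular, $M(\tau_{ij})=\operatorname{supp}\tau_{ij}$, except that $M(\tau_{22})$ also contains the indices of $y$.

*Regularity.* Take $x^*=0$ and $U^*=\sum\tau_{ij}\tau_{ij}^\top$, so that (1) holds. The vectors $\mathcal A(\tau_{ij}\tau_{ij}^\top)$ form the standard basis of $\mathbb R^4$. This gives dual feasibility, Assumption 4.2 and, by Lemma 4.4, uniqueness.

For $Y$ as in Lemma 3.2, the $y$-components of $Y\tau_{11}$, $Y\tau_{12}$ and $Y\tau_{21}$ vanish, because $y>0$ at these zeros. Since
$$\tau_{22}=\tau_{12}+\tau_{21}-\tau_{11},\tag{7}$$
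those of $Y\tau_{22}$ vanish too. Hence (2) holds.

*Perturbation.* Let $\varepsilon>0$ be small and $x_{ij}=\varepsilon^2\gamma_{ij}$. On $\Phi(\tau_{ij})$ we have $4a_ib_j=\sigma^2-(a_i-b_j)^2$, so
$$\begin{aligned}\mathcal X(\varepsilon,x)[t]={}&(1-\varepsilon^2\gamma_{ij})(a_i-b_j)^2+\big\{G_{ij}[r]-2\varepsilon\sigma\mathbf 1^\top r+\varepsilon^2\gamma_{ij}\sigma^2\big\}\\&+(i-1)\|u-a_2\mathbf 1-r\|^2+(j-1)\|v-b_2\mathbf 1-r\|^2.\end{aligned}$$

For $(i,j)\ne(2,2)$, the matrix $G_{ij}$ is positive definite, and the term in braces equals $G_{ij}[r-\varepsilon\sigma G_{ij}^{-1}\mathbf 1]$. The form is then nonnegative on $\Phi(\tau_{ij})$ and has exactly one zero $\tau_{ij}(\varepsilon)$ there. With $\sigma=1$, this zero is affine in $\varepsilon$.

On $\Phi(\tau_{22})$ we have $r=y=\lambda z$ with $\lambda\ge0$ and $z\in T_d$. The term in braces equals
$$(\lambda-\varepsilon\gamma_{22}\sigma)^2/\gamma_{22}+\eta\lambda^2(C[z]-\mu)\ge0.$$
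The zeros there are the vectors $Lz$ with $z\in T_d$ and $C[z]=\mu$, where
$$Lz:=(\mathbf 1^\top z)\tau_{22}+\varepsilon\gamma_{22}(0,0,0,0,z,z,z).$$

By Lemma 3.1(a), $x$ is feasible and there are no other zeros. The dual constraints assign total weight one to the zeros in each of the four faces. So $x$ is optimal, and the dual solutions are exactly
$$\sum_{(i,j)\ne(2,2)}\tau_{ij}(\varepsilon)\tau_{ij}(\varepsilon)^\top+LWL^\top,\qquad W\in\Omega(C).\tag{8}$$
The linear map $L$ is injective, which completes the proof. □

**Theorem 5.3.** *Let $C$ in addition be circulant. There is a regular problem with $n=d(d+3)/2$ and $p=3d+2$ that has two blocks and satisfies Assumption 4.1, and a matrix $B$, with the following property. For all small $\varepsilon\ne0$, the optimal set of $\mathbf D(\varepsilon)$ is affinely isomorphic to*
$$\Omega'(C):=\{W\in\Omega(C):W\mathbf 1=\mathbf 1/d\},$$
*and the optimal value is $\varepsilon^2(G_1\bullet\bar W-\mu)$. Here $G_1=(d+1)E+C$ and $\bar W=2\cdot\mathbf 1\mathbf 1^\top+2dE$.*

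**Proof.** Put $G_2=(d+1)E$. Both $G_1$ and $G_2$ are positive definite. Write $t=(z,b_1,u_1,b_2,u_2)$ with $z,u_1,u_2\in\mathbb R^d$, and put $\sigma=\mathbf 1^\top z$ and $r_j=u_j-b_j\mathbf 1$. Define
$$A_0[t]=(\sigma-b_1-b_2)^2+2(b_1+\mathbf 1^\top u_1)(b_2+\mathbf 1^\top u_2)+G_1^{-1}[r_1]+G_2^{-1}[r_2],$$
$$B[t]=-2z^\top(r_1+r_2).$$
The variable is $x=(H,\xi,\lambda)\in\mathbb S(d)\times\mathbb R\times\mathbf 1^\perp$. Its cost is $H\bullet\bar W+\xi$, and it adds to the constraint the form
$$H[z]+\xi(\sigma-b_1)^2+b_2\lambda^\top z.$$

Let $L_j(\varepsilon)$ be the linear map sending $z$ to the vector $t$ with the same $z$ and with
$$b_j=\sigma,\qquad u_j=\sigma\mathbf 1+\varepsilon G_jz,\qquad b_{3-j}=0,\qquad u_{3-j}=0.$$
For small $\varepsilon$ it maps $\mathbb R^d_+$ into $\mathbb R^p_+$. Put
$$U_\varepsilon(W_1,W_2):=\sum_{j=1}^2L_j(\varepsilon)W_jL_j(\varepsilon)^\top.$$
The inner product of the added form with this matrix is
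$$H\bullet(W_1+W_2)+(\xi\mathbf 1+\lambda)^\top W_2\mathbf 1.\tag{9}$$
Hence the dual equations read $W_1+W_2=\bar W$ and $W_2\mathbf 1=\mathbf 1/d$.

An entrywise positive, strictly diagonally dominant symmetric matrix is a positive combination of the matrices $(e_k+e_l)(e_k+e_l)^\top$, $k\le l$, and so lies in $\operatorname{int}CP(d)$. This applies to $\bar W-W$ whenever $W\in CP(d)$ and $W\mathbf 1=\mathbf 1/d$. It also applies to $W^0=(\mathbf 1\mathbf 1^\top+dE)/(2d^2)$, which satisfies $W^0\mathbf 1=\mathbf 1/d$.

*Regularity.* The matrix $A_0$ is copositive, with zeros $L_j(0)z$, $z\in T_d$, $j=1,2$. They form two blocks. On block $j$ the gradient is positive exactly in the coordinates $b_{3-j},u_{3-j}$, so Assumption 4.1 holds.

The cone $\mathcal F$ is the image of $CP(d)\times CP(d)$ under $U_0$. Thus $x^*=0$ and $U^*=U_0(\bar W-W^0,W^0)$ are feasible and satisfy (1), and hence (2).

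We have $L_2(0)=L_1(0)+g\mathbf 1^\top$ for a fixed vector $g$. Therefore $U_0(W_1,W_2)$ is determined by $W_1+W_2$ and $W_2\mathbf 1$. By (9), $\mathcal A$ maps $\operatorname{span}\mathcal F$ bijectively onto $\mathbb R^n$, and Lemma 4.4 gives uniqueness.

*Perturbation.* Take $x=\varepsilon^2(G_1,-\mu,0)$. On the faces $\{b_2=0,u_2=0\}$ and $\{b_1=0,u_1=0\}$ of the orthant, the constraint form equals, respectively,
$$(1-\varepsilon^2\mu)(\sigma-b_1)^2+G_1^{-1}[r_1-\varepsilon G_1z],$$
$$(\sigma-b_2)^2+G_2^{-1}[r_2-\varepsilon G_2z]+\varepsilon^2(C[z]-\mu\sigma^2).$$
Both are nonnegative there. By Lemma 3.1(a), $x$ is feasible. For $\varepsilon\ne0$, the complementary matrices in $CP(p)$ are the $U_\varepsilon(W_1,W_2)$ with $W_1\in CP(d)$ and $W_2\in\operatorname{cone}\Omega(C)$. The dual feasible ones among them are
$$U_\varepsilon(\bar W-W,W),\qquad W\in\Omega'(C).\tag{10}$$

Averaging $zz^\top$ over the cyclic shifts of a minimizer $z$ shows that $\Omega'(C)\ne\emptyset$. So $x$ is optimal, and (10) is the dual optimal set. Finally, the inner product of (10) with the form $(r_2)_kz_l$ is $\varepsilon(d+1)W_{kl}$, so the parametrization is injective. □

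A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. This class of convex sets is closed under affine maps, affine sections, conic hulls and duality [17]. It does not contain $COP(5)$ [3], and hence does not contain $CP(5)$.

**Corollary 5.4.** *Consider either of the following classes: regular problems with $n=4$ that satisfy Assumption 4.2, or regular problems with two blocks that satisfy Assumption 4.1.*

*(a) For some problem in the class and some $B$, the optimal set of $\mathbf D(\varepsilon)$ is not a spectrahedral shadow for any small $\varepsilon>0$. In particular, it is not an affine image of the optimal set of any semidefinite problem.*

*(b) Suppose that we are given rational data of a problem in the class, together with $B$, $x^*$, $U^*$ and the vertices of all blocks. Suppose also that an optimal path polynomial in $\varepsilon$ is promised to exist for small $\varepsilon\ge0$. Then computing $B\bullet\dot U(0)$, where $\dot U(0)$ is the right derivative of the dual part of such a path, is NP-hard.*

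**Proof.** (a) Take $C=0$. In Theorem 5.2 with $d=5$, the conic hull of $\Omega(0)$ is $CP(5)$.

In Theorem 5.3 take $d=12$, and write $z=(z^+,z^-)$ with $z^\pm\in\mathbb R^6$. The set $\Omega'(0)$ consists of the matrices $\mathbb E[zz^\top]$, where $z$ is a finitely supported random point of $T_{12}$ with mean $\mathbf 1/12$. Consider its linear section
$$\mathbb E\big[(z_k^++z_k^--\mathbf 1^\top z/6)^2\big]=0\quad(k\le6),\qquad\mathbb E[z_6^+z_6^-]=0.$$
On this section, $w=6(z^+-z^-)$ lies in $[-1,1]^6$ and $w_6=\pm1$. Hence $y=(w_k+w_6)_{k\le5}$ lies in $\pm[0,2]^5$, and $\mathbb E[yy^\top]\in CP(5)$.

Every $\bar y\bar y^\top$ with $\bar y\in[0,2]^5$ arises in this way: let $w$ take the two values $\pm(\bar y-\mathbf 1,1)$ with equal probabilities, and put $z^\pm=(\mathbf 1\pm w)/12$. So a linear image of the section has conic hull $CP(5)$, and $\Omega'(0)$ is not a spectrahedral shadow.

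(b) For rational $C$, both constructions produce all the listed input in polynomial time. Fixing $W$ in (8) or (10) gives a polynomial optimal path.

Write the optimal value as $\kappa\varepsilon^2$. If $U$ solves $\mathbf D(\varepsilon)$ for a small $\varepsilon>0$, then $-(A_0+\varepsilon'B)\bullet U\le\kappa\varepsilon'^2$ for $\varepsilon'$ near $\varepsilon$, with equality at $\varepsilon$. Thus $B\bullet U=-2\kappa\varepsilon$, and $B\bullet\dot U(0)=-2\kappa$ for every such path. In both constructions, $\mu$ is recovered from $\kappa$ in polynomial time.

Let $C$ be $E$ plus the adjacency matrix of a graph. Then $1/\mu$ is the stability number of the graph [16]. Computing this number is NP-hard even for circulant graphs, by [6] applied to complements. □

Under both assumptions, the task in (b) takes polynomial time. There are at most $n$ blocks, and one solves the linearization of the nonsingular system in [12, Theorem 5.1].

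## 6. Examples

**Example 6.1 ($n=4$, $p=5$; only Assumption 4.1 fails).** Let $t=(a_1,a_2,b_1,b_2,y)$, $\sigma=a_1+a_2+b_1+b_2$ and $r=y-a_1-b_1$. Put
$$A_0[t]=(a_1+a_2-b_1-b_2)^2+2a_1a_2+2b_1b_2+r^2,$$
that is,
$$A_0=\begin{pmatrix}2&2&0&-1&-1\\2&1&-1&-1&0\\0&-1&2&2&-1\\-1&-1&2&1&0\\-1&0&-1&0&1\end{pmatrix}.$$
Let $A_{ij}[t]=4a_ib_j$, $c_{ij}=1$, and $A_0(\varepsilon)=A_0+\varepsilon B$ with $B[t]=-2\sigma r$.

The zeros $\tau_{ij}$ of $A_0$ are given by $a_i=b_j=1/2$ and $a_{3-i}=b_{3-j}=r=0$. The set $M(\tau_{ij})$ consists of the indices of $a_i$, $b_j$ and $y$. Relation (7) holds, so regularity and Assumption 4.2 follow exactly as in Theorem 5.2. Assumption 4.1 fails at $\tau_{22}$, where $y=0$.

With $x_{ij}=\varepsilon^2$, the constraint form on $\Phi(\tau_{ij})$ is
$$(1-\varepsilon^2)(a_i-b_j)^2+(r-\varepsilon\sigma)^2.$$
It vanishes at $a_i=b_j=1/2$, $r=\varepsilon$. For small $\varepsilon$ this point is nonnegative, unless $(i,j)=(2,2)$ and $\varepsilon<0$. In that case take $x_{22}=0$ instead. The form becomes $(a_2-b_2)^2+y^2+2|\varepsilon|\sigma y$, whose only zero is $\tau_{22}$.

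By Lemma 3.1(a), this $x$ is feasible for small $\varepsilon$, and $\mathcal X(\varepsilon,x)$ has exactly these four zeros. The unique dual solution $U(\varepsilon)$ is the sum of their outer products. Consequently,
$$B\bullet U(\varepsilon)=\begin{cases}-8\varepsilon,&\varepsilon\ge0,\\-6\varepsilon,&\varepsilon\le0,\end{cases}$$
and no optimal path is differentiable at $0$.

**Example 6.2 ($n=p=5$; only Assumption 4.2 fails).** Let $t=(z_1,z_2,b,u_1,u_2)$ and
$$\sigma=z_1+z_2,\quad w=z_1-z_2,\quad u=u_1+u_2,\quad r=u_1-u_2.$$
For a smooth function $\theta$ with $\theta(0)=1$, put
$$A_0(\varepsilon)[t]=(\sigma-b-u)^2+2bu+r^2-2\varepsilon wr,\qquad c(\varepsilon)=(1,1,0,0,\theta(\varepsilon))^\top.$$
Let $A_1,\dots,A_5$ have the forms
$$(\sigma-b)^2,\quad(\sigma-u)^2,\quad(\sigma-b)w,\quad(\sigma-u)w,\quad w^2.$$

For $|w|\le1$, let $f(w)$ be the vector with this value of $w$ and with $\sigma=b=1$, $u=r=0$. Let $g_\varepsilon(w)$ be the one with $\sigma=u=1$, $b=0$, $r=\varepsilon w$. Denote their outer products by $F(w)$ and $G_\varepsilon(w)$. Then
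$$\mathcal A(F(w))=(0,1,0,w,w^2)^\top,\qquad\mathcal A(G_\varepsilon(w))=(1,0,w,0,w^2)^\top.\tag{11}$$
Put
$$V_\varepsilon(\alpha,\beta):=\tfrac12\big(F(\alpha)+F(-\alpha)+G_\varepsilon(\beta)+G_\varepsilon(-\beta)\big).$$
For $\alpha,\beta\in[0,1]$, this matrix is dual feasible when $\alpha^2+\beta^2=\theta(\varepsilon)$. We shall use twice that a polynomial of degree at most two that is nonnegative on $[-1,1]$ and has two distinct interior roots is identically zero.

*The unperturbed problem.* The zeros of $A_0$ form the segments $f([-1,1])$ and $g_0([-1,1])$. Only the term $2bu$ contributes to the gradient on them, so Assumption 4.1 holds.

The two three-dimensional spaces in Assumption 4.2 both contain $(e_1-e_2)(e_1-e_2)^\top$. Hence that assumption fails and $\dim\mathcal F\le5$. By (11), $\mathcal A$ maps $\operatorname{span}\mathcal F$ bijectively onto $\mathbb R^5$.

Take $x^*=0$ and $U^*=V_0(2^{-1/2},2^{-1/2})$. A linear functional that is nonnegative on $\mathcal F$ and zero at $U^*$ vanishes on $\mathcal F$, by the remark on polynomials. So (1) holds, and the problem is regular.

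*The perturbed problem.* Consider $x'=\varepsilon^2e_5$ and $x''=\varepsilon^2e_1$. Their constraint forms are as follows.

| | on the face $u=0$ | on the face $b=0$ |
|---|---|---|
| $x'$ | $(\sigma-b)^2+\varepsilon^2w^2$ | $(\sigma-u)^2+(r-\varepsilon w)^2$ |
| $x''$ | $(1+\varepsilon^2)(\sigma-b)^2$ | $(\sigma-u)^2+(r-\varepsilon w)^2+\varepsilon^2(\sigma^2-w^2)$ |

By Lemma 3.1(a), both points are feasible for small $\varepsilon$. If $\theta\le1$, then $x'$ is complementary to $V_\varepsilon(0,\sqrt\theta)$. If $\theta\ge1$, then $x''$ is complementary to $V_\varepsilon(\sqrt{\theta-1},1)$.

Now let $x$ be any optimal solution. Its constraint form takes the nonnegative values
$$x_2+x_4w+x_5w^2\quad\text{and}\quad x_1+x_3w+(x_5-\varepsilon^2)w^2$$
at $f(w)$ and $g_\varepsilon(w)$. By complementarity, the first polynomial has two distinct interior roots if $\theta>1$, and the second does if $\theta<1$. Therefore
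$$x_5=\varepsilon^2\ \text{ if }\theta(\varepsilon)<1,\qquad x_5=0\ \text{ if }\theta(\varepsilon)>1.$$

For the $C^\infty$ function $\theta(\varepsilon)=1+e^{-1/\varepsilon^2}\sin(1/\varepsilon)$, every optimal path jumps at the points $1/(\pi k)$ with $k$ large. So no neighborhood of $0$ carries even a continuous optimal path. For the affine function $\theta(\varepsilon)=1+\varepsilon$, no optimal path is twice differentiable at $0$.

**Remark 6.3.** With $p=6$ and $n=5$, affine data already destroy the first derivative. In Example 6.2, replace $b$ by $b_1+b_2$, put $\rho=b_1-b_2$, add $(1+\varepsilon)\rho^2-2\varepsilon w\rho$ to $A_0(\varepsilon)[t]$, and let $\theta\equiv1/2$. Regularity and Assumption 4.1 follow as before, with $\rho=0$ at the zeros and $U^*=V_0(1/2,1/2)$.

Completing squares on the two faces shows that $x=\varepsilon^2\max\{1,(1+\varepsilon)^{-1}\}e_5$ is feasible. Both faces carry a zero with $w=0$. Zeros with $w\ne0$ occur only on $b=0$ if $\varepsilon>0$, and only on $u=0$ if $\varepsilon<0$. Giving weight $1/2$ to each of the zeros with $w=\pm2^{-1/2}$ on that face, and weight one to the zero on the other face, yields a complementary dual feasible matrix. Hence the inner product of every dual solution with the form $wr$ is $\max\{\varepsilon,0\}/2$.

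## 7. Conclusion

For regular CoP problems, the differentiability conclusion of [12] holds without either of its assumptions on zeros when $p\le4$ or $n\le3$, and without the independence assumption when $n\le4$. Beyond these ranges it fails at the first possible sizes, $(n,p)=(4,5)$ and $(5,5)$.

For larger problems, removing either assumption allows a small affine perturbation to encode a standard quadratic problem. Consequently, under regularity and just one of the assumptions, there is no general semidefinite description of the perturbed dual optimal set. Unless $\mathrm P=\mathrm{NP}$, there is also no polynomial-time procedure for computing the derivative of a solution path.
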